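# Choosing the Prior for a Genetic Risk Score: A Lévy–Khintchine Criterion under Arbitrary Known Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian polygenic risk scores (PRS) differ largely in their priors, and the cost of a wrong prior depends on linkage disequilibrium (LD). We study this cost in the summary statistics model with a known LD matrix and i.i.d. symmetric effects. We measure it by the excess prediction error over the oracle Bayes score, averaged over sample sizes up to $N$.

When the true effects are at most a fixed number of standard errors, we prove that two scalar problems govern all LD matrices. A prior that is nearly optimal for an isolated SNP and for one block of identical SNPs is nearly optimal for every correlation matrix of every dimension. In the dense-marker limit, under a tail condition that allows unbounded effects, a prior is optimal under all LD matrices if and only if its Lévy exponent matches that of the true effects.

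For the Bayesian bridge, the attainable limits are exactly the symmetric stable exponents. There is a phase transition at $\alpha\log(1/\epsilon)=2-\log3$, where $\alpha$ is the bridge exponent and $\epsilon$ is the signal per SNP. Finally, for bounded effects and known heritability $h^2$, with $Nh^2$ large and at most a quarter of the number of SNPs, the minimax cost of not knowing the effect-size distribution has order $\log^2(Nh^2)/\{N\log\log(Nh^2)\}$ over all LD matrices.

## 1 Introduction

A Bayesian PRS combines association statistics with an LD matrix and a prior on SNP effects. LDpred2 uses a spike-and-slab prior (Privé et al. 2020), and PRS-CS uses the Strawderman–Berger prior (Ge et al. 2019). Dun et al. (2024) proposed PRS-Bridge, based on the bridge prior of Polson et al. (2014), and attributed its performance to an exponent that adapts to the genetic architecture. They also noted that the role of the prior is hard to isolate, because comparisons are made with different data and LD matrices.

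This leads to the question we study: which priors are flexible enough, whatever the LD?

With independent SNPs the question is one-dimensional. McCullagh and Polson (2018) showed that a sparse prior acts on a single observation through a limiting Lévy measure, and Jiang and Zhang (2009) showed that the prior can be learned at a small cost. With correlated predictors, exact Bayes risks are known for random designs (Reeves and Pfister 2019; Barbier et al. 2019). Empirical Bayes theory for regression places conditions on the design (Mukherjee et al. 2023; Fan et al. 2023; Lee and Deb 2026). Lévy processes appear as limits of priors in Polson and Scott (2012), and Lassas and Siltanen (2004) found that a sparsity prior can become Gaussian as a discretization is refined. We know of no earlier characterization that holds uniformly over correlation matrices. Such uniformity matters because LD matrices are structured, nearly singular, and have very large eigenvalues.

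We make three contributions. Throughout, LD is known, effects are i.i.d. and symmetric, and the loss is averaged over sample sizes.

First, we characterize when a misspecified prior is harmless under every LD matrix. The result is non-asymptotic for bounded effects (Theorem 1) and asymptotic under a tail condition (Theorem 2). Its main tool is a transport inequality that uses only the diagonal of the LD matrix.

Second, we determine what the bridge exponent achieves in the dense-marker limit (Theorem 3). With a suitable exponent, the bridge is optimal for every fixed effect-size shape with finite variance or a regularly varying density of tail index in $(0,2)$. A prior with one such fixed shape is optimal for only one index.

Third, for bounded effects we find the minimax cost of an unknown architecture over all LD matrices, together with a prior that attains it (Theorem 4).

## 2 Bayesian PRS Modeling under a Misspecified Prior

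### 2.1 Motivation: Why a Benchmark without LD Says Little

Suppose each effect, measured in standard errors, has variance $v\ll1$. The z-score of an isolated SNP is then almost pure noise, and doubling a Gaussian prior variance costs a vanishing fraction of the heritability. But $1/v$ identical SNPs act as one SNP with effect variance one, and there the same mistake costs a fixed fraction.

LD therefore amplifies errors in the prior. A general LD matrix has overlapping correlations at many scales, which might expose errors that no single block detects. We show that, for bounded effects, this cannot happen.

### 2.2 Likelihood and Prediction Loss

Let $D$ be any $P\times P$ correlation matrix, possibly singular. At sample size $n$ we use the likelihood of Zhu and Stephens (2017),
$$\beta_{\rm sum}\mid\beta\sim\mathcal N(D\beta,\ D/n).$$

Fix a sample size $N$ and measure effects in standard errors, $\theta_j=\sqrt N\beta_j$. The true $\theta_j$ are i.i.d. from $G$, while the analyst uses the prior $Q$. Both laws are symmetric about zero. We assume $G\ne\delta_0$ and $\int\log(1+|b|)\,G(db)<\infty$.

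The prediction error at sample size $n$ is $\mathrm{Err}_n(\hat\beta)=\mathbb E(\hat\beta-\beta)^TD(\hat\beta-\beta)$. Let $\hat\beta_Q$ be the posterior mean under $Q$. Only the posterior mean of $D^{1/2}\beta$ enters the error, and it always exists. The loss of a method relative to the oracle $\hat\beta_G$ is
$$\mathcal L(\hat\beta)=\frac1N\int_0^N\{\mathrm{Err}_n(\hat\beta)-\mathrm{Err}_n(\hat\beta_G)\}\,dn .$$
The integrand is nonnegative, so a small loss implies near-optimality at all but a small fraction of sample sizes.

Define the signal per SNP and the regret by
$$\epsilon(G)=\int\min(b^2,1)\,G(db),\qquad \mathrm{Reg}_D(G,Q)=\frac{\mathcal L(\hat\beta_Q)}{P\epsilon/N},$$
where $\epsilon=\epsilon(G)$. The denominator is at most $h^2=P\,\mathbb E\beta_j^2$. A regret of $\delta$ thus means that at most a fraction $\delta$ of the heritability is lost.

### 2.3 Two Scalar Problems Govern Every LD Matrix

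Let $J_w$ be the $w\times w$ matrix of ones, which describes $w$ identical SNPs. Write $\hat G$ and $\hat Q$ for the characteristic functions, and set
$$r=\max\{\mathrm{Reg}_{J_1}(G,Q),\ \mathrm{Reg}_{J_{\lceil1/\epsilon\rceil}}(G,Q)\},\qquad \rho(G,Q)=\sup_t\,e^{-t^2}\,\frac{|\hat G(t)-\hat Q(t)|}{\epsilon}.$$
Suprema over $D$ in this section range over all dimensions $P$.

**Theorem 1.** *Let $G$ be supported on $[-M,M]$, where $M\ge1$, and let $Q$ be any symmetric law. The following hold with constants $c,C>0$ depending only on $M$.*

*(a) If $\rho(G,Q)\le c$, then $\sup_D\mathrm{Reg}_D(G,Q)\le C\rho(G,Q)^{1/100}$.*

*(b) If $r\le c$, then $\rho(G,Q)\le Cr^c$ and*
$$r\ \le\ \sup_D\mathrm{Reg}_D(G,Q)\ \le\ Cr^{c}.$$

The bounds do not involve the dimension, rank or spectrum of $D$. The laws $G$ and $Q$ may be mutually singular.

We next consider sequences $(G,Q)$ with $\epsilon\to0$, which we call the *dense-marker limit*. It applies in particular when $Nh^2/P\to0$. We suppress the sequence index. Call $Q$ *universally optimal* for $G$ if $\sup_D\mathrm{Reg}_D(G,Q)\to0$.

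Boundedness can now be replaced by the tail condition
$$\lim_{M\to\infty}\ \limsup\ \frac1\epsilon\int_{|b|>M}\min\Big\{b^2,\ 1+\log_+\frac{dG}{dQ}(b)\Big\}\,G(db)=0, \tag{1}$$
where $dG/dQ=\infty$ on the singular part of $G$. It requires that very large effects either carry little heritability or are not severely underweighted by $Q$.

**Theorem 2.** *Suppose $\epsilon\to0$ and (1) holds. The following are equivalent.*

*(i) $Q$ is universally optimal for $G$.*

*(ii) The regret tends to zero for the single matrix $J_{\lceil1/\epsilon\rceil}$.*

*(iii) $\{\hat G(t)-\hat Q(t)\}/\epsilon\to0$ for every $t$.*

*The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) do not require (1).*

The function $(1-\hat G)/\epsilon$ is the *Lévy exponent* of the summed effect of a Poisson$(1/\epsilon)$ number of SNPs. Effects far below one standard error enter it only through their total variance. Under (1), therefore, an atom or a pole at zero has no bearing in itself on universal optimality.

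### 2.4 A Transport Inequality That Does Not Depend on LD

Call a joint law of four real variables $(\theta,\xi,b,\xi')$ *admissible* if:

- $\theta\sim G$ and $\xi\sim\mathcal N(0,\frac12)$ are independent;
- $\xi'\sim\mathcal N(0,\frac12)$;
- $\Delta=\theta+\xi-b-\xi'$ satisfies $\mathbb E[\Delta\mid\xi]=0$.

Define
$$\mathcal T(G,Q)=\inf_{\text{admissible}}\Big\{\mathbb E\Delta^2+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(b\mid\xi')\,\|\,Q\big)\Big\}.$$

**Proposition 1.** *For every correlation matrix $D$, $\ \mathrm{Reg}_D(G,Q)\le2\,\mathcal T(G,Q)/\epsilon$.*

The proof converts true effects into effects that resemble draws from $Q$, one SNP at a time, and hides most of the difference in the sampling noise. The part that cannot be hidden forms a martingale, so LD cannot amplify it.

Sequential couplings of this type go back to Marton (1996). Liu et al. (2022) use one-dimensional updates that preserve a Gaussian vector in discrepancy theory. The link between prediction loss and relative entropy is due to Verdú (2010).

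## 3 Consequences for PRS Methods

### 3.1 What the Bridge Exponent Achieves

The bridge prior has density proportional to $\exp(-|b/\tau|^\alpha)$. We allow any sequences $\alpha\in(0,2]$ and $\tau>0$.

A nondegenerate symmetric variable is a *shape of index* $\gamma\in(0,2)$ if it has a density that varies regularly at infinity with exponent $-1-\gamma$. It is a shape of index $2$ if its variance is finite.

**Theorem 3.** *Suppose $\epsilon\to0$.*

*(a) Suppose $(1-\hat G)/\epsilon$ converges to a continuous function $\psi\not\equiv0$ and some bridge sequence is universally optimal. Then $\psi(t)=c|t|^\gamma$ for some $c>0$ and $\gamma\in(0,2]$.*

*(b) Let $G$ be the law of $\sigma Z$, where $\sigma\to0$ and $Z$ is a fixed shape of index $\gamma$. Given exponents $\alpha$, there are scales $\tau$ that make the bridge universally optimal if and only if*
$$\alpha\log(1/\epsilon)\to\gamma-\log(1+\gamma)\quad\text{when }\gamma<2,$$
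$$\liminf\ \alpha\log(1/\epsilon)\ge2-\log3\quad\text{when }\gamma=2 .$$

*(c) For $G$ as in (b), a fixed shape of index $\gamma'$ can be scaled to be universally optimal if and only if $\gamma'=\gamma$.*

The horseshoe and the uncapped Strawderman–Berger prior have index $1$. So do the variants with hyperparameter $a=0.5$ and $1.5$, among which Dun et al. (2024) found little difference. By (b) and (c), each is optimal for one class of shapes, whereas the bridge covers all the classes.

This flexibility requires $\alpha$ to shrink like $1/\log(1/\epsilon)$. A fixed grid of exponents eventually covers only index $2$, the class for which a Gaussian prior is already optimal.

The flexibility also has a limit. Take a spike-and-slab truth with vanishing causal fraction and a fixed slab $\mathcal N(0,s^2)$. Its limiting exponent is proportional to $1-e^{-s^2t^2/2}$, so by (a) no bridge sequence is universally optimal.

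### 3.2 The Minimax Cost of an Unknown Architecture

Theorem 1 also shows how much flexibility is enough for all bounded architectures.

**Theorem 4.** *Fix $M\ge1$. There are $c,C,S_0>0$, depending only on $M$, with the following property. Let $S=Nh^2$ satisfy $S_0\le S\le P/4$, and let $\mathcal G$ be the set of symmetric laws on $[-M,M]$ with variance $S/P$. Then*
$$\frac{c\,(\log S)^2}{N\log\log S}\ \le\ \inf_{\hat\beta}\ \sup_{G\in\mathcal G,\ D}\ \mathcal L(\hat\beta)\ \le\ \frac{C(\log S)^2}{N\log\log S}.$$
*Here $D$ ranges over $P\times P$ correlation matrices. The infimum is over all methods, which may use $D$, $n$, $N$, $M$ and $h^2$. The upper bound is attained by the posterior mean under a finite mixture of i.i.d. priors that does not depend on $D$.*

In particular, the order of this cost does not grow with the number of SNPs.

## 4 Discussion

For bounded effects, near-optimality of a prior under all LD matrices can be checked in one dimension. The check must include a block of about $1/\epsilon$ identical SNPs, since an isolated SNP can hide a serious error. Theorem 3 gives a precise form to the adaptivity that Dun et al. (2024) observed: the bridge exponent selects the index of a stable law.

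The results have several limitations. They treat $D$ as known, so they do not address error in a reference panel. They concern an average over sample sizes and give no guarantee at one prescribed size. They identify when the regret is small, but do not rank two priors whose regrets are both large. The powers in Theorem 1 are not optimized, and the limit in Theorem 3 is on a logarithmic scale. Theorem 4 makes no claim about computation.

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

Bingham, N., Goldie, C. and Teugels, J. (1987). *Regular Variation*. Cambridge.

Dun, Y., Chatterjee, N., Jin, J. and Nishimura, A. (2024). Constructing genetic risk scores: robust Bayesian approach through projected summary statistics and flexible shrinkage. arXiv:2401.15014.

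Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. Preprint.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Ge, T., Chen, C.-Y., Ni, Y., Feng, Y.-C. and Smoller, J. (2019). Polygenic prediction via Bayesian regression and continuous shrinkage priors. *Nat. Commun.* 10.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20.

Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *ITCS*.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.* 24.

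McCullagh, P. and Polson, N. (2018). Statistical sparsity. *Biometrika* 105.

Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. Preprint.

Polson, N. and Scott, J. (2012). Local shrinkage rules, Lévy processes and regularized regression. *JRSS B* 74.

Polson, N., Scott, J. and Windle, J. (2014). The Bayesian bridge. *JRSS B* 76.

Privé, F., Arbel, J. and Vilhjálmsson, B. (2020). LDpred2: better, faster, stronger. *Bioinformatics* 36.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhu, X. and Stephens, M. (2017). Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. *Ann. Appl. Stat.* 11.

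# Supplementary Material

Write $X=D^{1/2}$, whose columns $x_j$ are unit vectors. For a prior $\Pi$ on $\mathbb R^P$, let $p_\Pi$ be the law of $X\theta+\mathcal N(0,I)$ when $\theta\sim\Pi$. We write $p_G$ and $p_Q$ for the i.i.d. priors. Every symmetric law satisfies
$$1-\hat Q(t)\le2(1+t^2)\,\epsilon(Q),\qquad \epsilon(Q)\le C\int_0^1\{1-\hat Q(t)\}\,dt. \tag{S1}$$

## S1 Proof of Proposition 1

We first derive the identity of Verdú (2010) in a form that allows heavy tails.

**Lemma S1.** *The posterior mean under any prior $\Pi$ has loss $\mathcal L=(2/N)\,\mathrm{KL}(p_G\|p_\Pi)$.*

*Proof.* The data at $n=tN$ are equivalent to $Y_t=tX\theta+W_t$, where $W$ is a standard Brownian motion. Let $m_t$ be the posterior mean of $X\theta$ under $\Pi$.

Condition on $X\theta=s$, and let $\Lambda_t$ be the log likelihood ratio of $s$ against the mixture over $\Pi$. Itô's formula gives
$$d\Lambda_t=(s-m_t)^TdW_t+\tfrac12\|s-m_t\|^2dt.$$
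For $t\ge t_0>0$, $m_t$ grows at most linearly in $Y_t$, so the stochastic integral has mean zero. By Jensen's inequality, for every $A>0$,
$$0\le\mathbb E\Lambda_{t_0}\le-\log\Pi\{\theta':\|X\theta'-s\|\le A\}+t_0A^2/2 .$$
Hence $\mathbb E\Lambda_{t_0}\to0$ as $t_0\to0$, and
$$\int_0^1\mathbb E\|m_t-s\|^2dt=2\,\mathrm{KL}(\mathcal N(s,I)\|p_\Pi).$$

Averaging over the true effects gives $2I(\theta;Y_1)+2\,\mathrm{KL}(p_G\|p_\Pi)$. The mutual information is finite by the logarithmic moment assumption. Subtract the same expression for the oracle and divide by $N$. ∎

In particular,
$$\mathrm{Reg}_D(G,Q)=2\,\mathrm{KL}(p_G\|p_Q)/(P\epsilon). \tag{S2}$$

*Proof of Proposition 1.* Fix an admissible law with finite cost. Write $Y=X\theta+\xi^0+\zeta$, where $\xi^0$ and $\zeta$ are $\mathcal N(0,I/2)$ and $\theta,\xi^0,\zeta$ are independent.

For $j=1,\dots,P$, draw $(b_j,\xi_j')$ from the conditional law of $(b,\xi')$ given $(\theta,\xi)=(\theta_j,x_j^T\xi^{j-1})$. Set
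$$\xi^j=\xi^{j-1}+(\xi_j'-x_j^T\xi^{j-1})x_j,\qquad \Delta_j=\theta_j+x_j^T\xi^{j-1}-b_j-\xi_j' .$$

Suppose $\xi^{j-1}\sim\mathcal N(0,I/2)$. Its components along and orthogonal to $x_j$ are independent, and $\theta_j$ is independent of the past. Therefore $\xi^j\sim\mathcal N(0,I/2)$, and $\mathrm{Law}(b_j\mid\xi^j)=\mathrm{Law}(b\mid\xi'=\xi_j')$. By induction this holds for all $j$.

Summing the updates gives
$$Y=X\mathbf b+\xi^P+V+\zeta,\qquad \mathbf b=(b_1,\dots,b_P),\qquad V=\sum_j\Delta_jx_j .$$
The $\Delta_j$ are martingale differences, so $\mathbb E\|V\|^2=P\,\mathbb E\Delta^2$.

Given $\xi^j$, the variable $b_j$ is independent of $(b_{j+1},\dots,b_P,\xi^P)$. The chain rule in reverse order and convexity of relative entropy give
$$\mathrm{KL}\big(\mathrm{Law}(\mathbf b,\xi^P)\,\|\,Q^{\otimes P}\otimes\mathcal N(0,I/2)\big)\le P\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(b\mid\xi')\|Q).$$

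By convexity again, the expected relative entropy of $\mathrm{Law}(Y\mid\mathbf b,\xi^P)$ from $\mathcal N(X\mathbf b+\xi^P,I/2)$ is at most $\mathbb E\|V\|^2$. Add the two bounds and marginalize to $Y$. This gives $\mathrm{KL}(p_G\|p_Q)\le P\,\mathcal T(G,Q)$, and (S2) completes the proof. ∎

## S2 Proof of Theorem 1

Constants in this section depend only on $M$. Write $\rho=\rho(G,Q)$ and $\ell=\log(1/\rho)$. If $\rho=0$ then $Q=G$, so in the two lemmas we assume that $\rho$ is positive and sufficiently small. The variance $v$ of $G$ satisfies $\epsilon\le v\le M^2\epsilon$. By (S1), $\epsilon(Q)\le C\epsilon$.

**Lemma S2.** *Let $L=8M\lceil\ell\rceil$, and let $\tilde Q$ be $Q$ conditioned on $[-L,L]$. Then $Q(|b|>L)\le C\ell\rho\epsilon$, and the variance $\tilde v$ of $\tilde Q$ satisfies $c\epsilon\le\tilde v\le C\epsilon$.*

*Proof.* Let $k=\lceil\ell\rceil$ and $0\le t\le t_0=1/(2kM)$. The function $b\mapsto\sin^{2k}(tb)$ is a cosine sum with frequencies at most $1$, and the absolute values of its coefficients sum to $1$. Hence
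$$\int\sin^{2k}(tb)\,dQ\le\int\sin^{2k}(tb)\,dG+e\rho\epsilon\le(2k)^{-2k}\epsilon+e\rho\epsilon\le C\rho\epsilon .$$
For $|b|>L$, the interval $[0,t_0]$ contains a full period in $t$. The average of $\sin^{2k}(tb)$ over it is therefore at least $c/k$. This proves the tail bound.

It follows that $|\hat{\tilde Q}-\hat G|\le C\ell\rho\epsilon$ on $[-1,1]$. Use $1-\cos x\le x^2/2$, together with $1-\cos x\ge x^2/3$ for $|x|\le1$. At $t=1/M$ and $t=1/L$ these give, respectively,
$$\frac{\tilde v}{2M^2}\ge\frac v{3M^2}-C\ell\rho\epsilon,\qquad \frac{\tilde v}{3L^2}\le\frac v{2L^2}+C\ell\rho\epsilon .$$
The variance bounds follow. ∎

**Lemma S3.** $\mathcal T(G,Q)\le C\epsilon\rho^{1/100}$.

*Proof.* **Step 1: splitting the noise.** Let $\varphi$ be the $\mathcal N(0,\frac14)$ density, so that $g=\varphi*\varphi$ is the $\mathcal N(0,\frac12)$ density. Put
$$K^2=\ell/200,\qquad \delta=e^{-2K^2}=\rho^{1/100},\qquad q=(1-\delta)\,(\varphi1_{[-K,K]})*\varphi .$$
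Then $g-q\ge\delta g$, $\int(g-q)\le2\delta$, and $|\hat q(t)|\le e^{-t^2/8}$. Since $q$ is a mixture of translates of $\varphi$ by at most $K$, for every $A\ge1$,
$$\sup_{|b|\le A}(q+|q''|)(u+b)\le Cu^2e^{-9u^2/8}\qquad\text{when }|u|\ge4(K+A). \tag{S3}$$

Let $H=q*G-q*\tilde Q$. It is even and has integral zero. Write $H_+$ and $H_-$ for its positive and negative parts. Taking a weighted geometric mean of the bounds from (S1) and the definition of $\rho$,
$$|\hat G(t)-\hat Q(t)|\le C\epsilon\rho^{1/10}(1+t^2)e^{t^2/10}.$$
Fourier inversion and Lemma S2 give $\|H\|_\infty\le C\epsilon\rho^{1/10}$.

For $|u|\ge4(K+L)$, symmetry, Taylor's theorem and (S3) give $|H(u)|\le C\epsilon u^2e^{-9u^2/8}$. Therefore
$$\int u^2|H(u)|\,du\le C\epsilon\ell^3\rho^{1/10}. \tag{S4}$$

**Step 2: bounding the drift.** Define
$$\mu(u)=\frac{uH_+(u)}{(g-q)(u)} .$$
We claim that $|\mu|\le\tilde v/L$. Let $R=4(K+M)$, so that $R^2\le17K^2$ for small $\rho$. For $|u|\le R$,
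$$|\mu(u)|\le CR\epsilon\rho^{1/10}e^{R^2+2K^2}\le CR\epsilon\rho^{1/200}.$$

For $|u|>R$, use $H_+\le|q*G-q|+(q-q*\tilde Q)_+$. By symmetry,
$$(q-q*\tilde Q)(u)\le\epsilon(\tilde Q)\sup_{|b|\le1}(q+|q''|)(u+b).$$
Thus (S3) with $A=M$ gives $H_+(u)\le C\epsilon u^2e^{-9u^2/8}$, and also $q(u)\le g(u)/2$. Hence
$$|\mu(u)|\le C\epsilon|u|^3e^{-u^2/8}\le CR^3\epsilon\rho^{1/100}.$$
Since $\tilde v/L\ge c\epsilon/\ell$, the claim follows for small $\rho$.

**Step 3: the coupling.** Draw $(\xi,I)$ with sub-density $q$ on $\{I=1\}$ and $g-q$ on $\{I=0\}$. Draw $\theta\sim G$ independently. Then $U=\xi+I\theta$ has density $F=g-q+q*G$.

Define the law of a second triple $(\xi',I',b^\circ)$ in the same way, with $\tilde Q$ in place of $G$. Then $U'=\xi'+I'b^\circ$ has density $\tilde F=F-H$. Couple the two triples as follows.

1. With probability $\min\{1,\tilde F(U)/F(U)\}$, keep $U'=U$. Otherwise draw $U'$ from the density proportional to $H_-$.
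2. Draw $(\xi',I',b^\circ)$ from its conditional law given $U'$.
3. If $U$ was kept and $I'=0$, draw $b$ from $\{1+\mu(U)b/\tilde v\}\,\tilde Q(db)$. Otherwise set $b=b^\circ$.

The second triple has its prescribed law, so $\xi'$ has density $g$. By Step 2, the tilted measure in item 3 is a probability law. Its mean is $\mu(U)$ and its second moment is $\tilde v$.

We have
$$\Delta=(U-U')+(1-I)\theta-(1-I')b .$$
Condition on $(\xi,I,\theta)$. Since $H_-$ is even, $U-U'$ has mean $UH_+(U)/F(U)$. Where $H_+(U)>0$, the probability that $U$ is kept and $I'=0$ equals $(g-q)(U)/F(U)$. So $(1-I')b$ also has mean $UH_+(U)/F(U)$, and the two terms cancel. Finally, $\mathbb E[(1-I)\theta\mid\xi]=0$. The law is therefore admissible.

**Step 4: the cost.** We have $\mathbb E(U-U')^2=\int u^2|H|$. By (S4),
$$\mathbb E\Delta^2\le3\Big(\int u^2|H|+2\delta v+2\delta\tilde v\Big)\le C\epsilon\delta .$$

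Given $\xi'$ and $I'=1$, the law of $b$ is $\tilde Q$. Given $\xi'$ and $I'=0$, it has density $1+\lambda b$ with respect to $\tilde Q$, for some $|\lambda|\le1/L$. Its relative entropy from $\tilde Q$ is then at most $\lambda^2\tilde v\le\tilde v$. By convexity and Lemma S2,
$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(b\mid\xi')\|Q)\le2\delta\tilde v-\log Q([-L,L])\le C\epsilon\delta.\qquad∎$$

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and Lemma S3. For (b), it remains to show $\rho\le Cr^c$.

Under $J_w$, the data reduce to $\sum_{j\le w}\theta_j+\mathcal N(0,1)$. By (S2) and Pinsker's inequality,
$$|\hat G(t)^w-\hat Q(t)^w|\le\sqrt{rw\epsilon}\;e^{t^2/2},\qquad w\in\{1,\lceil1/\epsilon\rceil\}. \tag{S5}$$
If $\epsilon\ge\sqrt r$, the case $w=1$ gives $\rho\le r^{1/4}$.

Otherwise take $w=\lceil1/\epsilon\rceil$ and $T^2=\log(1/r)/(20M^2)$. For $|t|\le T$ we have $\hat G(t)\ge e^{-M^2\epsilon t^2}$, so $\hat G(t)^w\ge r^{1/10}$. The right side of (S5) is at most $\sqrt2\,r^{19/40}$. Thus $\hat Q$ has no zero on $[-T,T]$ and is positive there, and
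$$|\hat G-\hat Q|\le w^{-1}|\log\hat G^w-\log\hat Q^w|\le3\epsilon r^{3/8}.$$
By (S1), $\epsilon(Q)\le C\epsilon$. The range $|t|>T$ then contributes at most $C(1+T^2)e^{-T^2}\le Cr^c$ to $\rho$. ∎

## S3 Proof of Theorem 2

We use the convergence theorem for Lévy–Khintchine representations (Feller 1971, Section XVII.2). For finite symmetric measures $\kappa$, the functions
$$t\mapsto\int\frac{1-\cos tb}{\min(b^2,1)}\,\kappa(db)$$
converge pointwise to a continuous limit if and only if the measures converge weakly to a finite measure. The limiting function determines that measure. The integrand is $t^2/2$ at $b=0$.

Write $\kappa_G=\min(b^2,1)\,G/\epsilon(G)$, which is a probability measure.

**(i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).** The first implication is immediate. For the second, let $w=\lceil1/\epsilon\rceil$. By (S1), $\hat G^w$ is bounded away from zero on compact sets. Pinsker's inequality gives $\hat G^w-\hat Q^w\to0$ uniformly on compact sets. Taking logarithms as in the proof of Theorem 1 yields (iii).

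**(iii) $\Rightarrow$ (i).** Condition (1) makes $\kappa_G$ tight, so it suffices to treat a subsequence along which $\kappa_G\to\kappa$. By (iii) and the convergence theorem, $\min(b^2,1)Q/\epsilon\to\kappa$ as well.

Fix $M>1$ with $\kappa(\{\pm M\})=0$ and $\kappa([-M,M])>0$. Split $\{|b|>M\}$ into symmetric sets $A$ and $B$, where $A$ is the part on which the minimum in (1) equals $b^2$.

Let $G_0$ be the law of $\theta1\{\theta\notin A\}$ given $\theta\notin B$. Let $Q_0$ be $Q$ conditioned on $[-M,M]$. After multiplication by $\min(b^2,1)/\epsilon$, both converge to the restriction of $\kappa$ to $[-M,M]$. Hence $(\hat G_0-\hat Q_0)/\epsilon\to0$ locally uniformly, and $\epsilon(G_0)\asymp\epsilon$. With (S1), this gives $\rho(G_0,Q_0)\to0$. Lemma S3 then gives $\mathcal T(G_0,Q_0)=o(\epsilon)$.

Extend a coupling for $(G_0,Q_0)$ as follows. If $\theta\in B$, set $(b,\xi')=(\theta,\xi)$. Otherwise apply the coupling to $(\theta1\{\theta\notin A\},\xi)$.

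The error $\Delta$ gains the term $\theta1\{\theta\in A\}$, which is centered and independent of $\xi$. The extension is therefore admissible. The variable $\xi'$ is independent of the event $\{\theta\in B\}$, and the two cases put $b$ in disjoint sets. Consequently
$$\mathcal T(G,Q)\le2\mathcal T(G_0,Q_0)+2\int_Ab^2\,dG+\int_B\log_+\frac{dG}{dQ}\,dG-\log Q([-M,M]).$$

Divide by $\epsilon$ and take the upper limit. The first term vanishes, and the last tends to $\kappa(|b|>M)$. Letting $M\to\infty$ and using (1) gives $\mathcal T(G,Q)=o(\epsilon)$. Proposition 1 completes the proof. ∎

## S4 Proof of Theorem 3

For $0<\gamma<2$, let $\kappa_\gamma$ be the probability measure proportional to $\min(b^2,1)|b|^{-1-\gamma}db$. Let $\kappa_2=\delta_0$. The exponent associated with $\kappa_\gamma$ is a positive multiple of $|t|^\gamma$.

The transition in the next lemma has the same mechanism as that for sums of random exponentials (Ben Arous et al. 2005).

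**Lemma S4.** *Let $Q$ be a bridge sequence with $\epsilon(Q)\to0$, and put $a=\alpha\log\{1/\epsilon(Q)\}$. Every subsequence has a further subsequence along which one of the following holds.*

*(A) $\kappa_Q\to\kappa_2$ and $\liminf a\ge2-\log3$.*

*(B) $\kappa_Q\to\kappa_\gamma$ for some $\gamma\in(0,2)$, and $a\to\gamma-\log(1+\gamma)$.*

*(C) $\kappa_Q$ is not tight and $a\to0$.*

*Proof.* Suppose first that $\alpha$ stays away from zero. Then $\tau\to0$, and the variables $(b/\tau)^2$ are uniformly integrable with means bounded below. This gives (A).

Now suppose $\alpha\to0$. Put $k=1/\alpha$ and $x=\alpha\tau^{-\alpha}$, and pass to a subsequence along which $x$ converges in $[0,\infty]$. The bridge density is
$$f(b)=f(1)\exp\Big(-x\,\frac{|b|^\alpha-1}\alpha\Big),\qquad f(1)=\frac{(kx)^ke^{-kx}}{2\Gamma(k+1)}. \tag{S6}$$
We have $(|b|^\alpha-1)/\alpha\ge\log|b|$, with equality in the limit.

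If $x\to1+\gamma\in(1,3)$, dominated convergence gives $\kappa_Q\to\kappa_\gamma$ and $\epsilon(Q)\asymp f(1)$. Stirling's formula then gives $a\to\gamma-\log(1+\gamma)$. This is (B).

For fixed $\alpha$, increasing $x$ decreases $\epsilon(Q)$. It also multiplies $\kappa_Q$ by a decreasing function of $|b|$, and so makes $|b|$ stochastically smaller under $\kappa_Q$. If $\lim x\ge3$, compare with a fixed $x'\in(1,3)$ and let $x'\uparrow3$. Since $\kappa_\gamma\to\delta_0$ as $\gamma\uparrow2$, this gives (A). If $\lim x\le1$, let $x'\downarrow1$ instead. Since $\kappa_\gamma$ escapes to infinity as $\gamma\downarrow0$, this gives (C). ∎

*Proof of Theorem 3.* (a) By Theorem 2, $(1-\hat Q)/\epsilon\to\psi$. The convergence theorem shows that $\epsilon(Q)/\epsilon$ has a positive finite limit and that $\kappa_Q$ converges. Lemma S4 identifies the limit as some $\kappa_\gamma$.

(b) We have $\kappa_G\to\kappa_\gamma$, by dominated convergence when $\gamma=2$ and by Karamata's theorem when $\gamma<2$. In the latter case, Potter's bounds (Bingham et al. 1987) show that the density of $G$ eventually satisfies
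$$c\epsilon|b|^{-4}\le\frac{dG}{db}\le C\epsilon|b|^{-1-\gamma/2}\qquad(|b|\ge1). \tag{S7}$$

If the bridge is universally optimal, Theorem 2 gives $\epsilon(Q)\sim\epsilon$ and $\kappa_Q\to\kappa_\gamma$. Lemma S4 then gives the stated condition on $\alpha$.

Conversely, assume that condition and choose $\tau$ so that $\epsilon(Q)=\epsilon$. The function $\gamma-\log(1+\gamma)$ increases strictly from $0$ to $2-\log3$ on $[0,2]$. Lemma S4 therefore gives $\kappa_Q\to\kappa_\gamma$, which implies (iii).

It remains to check (1). For $\gamma=2$ it follows from the finite variance of $Z$. For $\gamma<2$ we have $\alpha\to0$, $x\to1+\gamma$ and $f(1)\asymp\epsilon$. By (S6) and (S7),
$$\log_+\frac{dG}{dQ}(b)\le C+3|b|^\alpha\log|b|\qquad(|b|\ge1).$$
Once $\alpha\le\gamma/4$, this bound and (S7) give (1). Theorem 2 applies.

(c) Universal optimality forces $\epsilon(Q)\sim\epsilon$ and $\kappa_Q\to\kappa_\gamma$. The scale of $Q$ then tends to zero, so also $\kappa_Q\to\kappa_{\gamma'}$. Hence $\gamma'=\gamma$.

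If $\gamma'=\gamma$, choose the scale so that $\epsilon(Q)=\epsilon$, which gives (iii). Condition (1) follows from the finite variance of $Z$ when $\gamma=2$, and from (S7) applied to both laws when $\gamma<2$. ∎

## S5 Proof of Theorem 4

We combine Theorem 1 with the covering and packing method of Yang and Barron (1999). Put $v=S/P\le1/4$.

**Upper bound.** For $G\in\mathcal G$ and $j\ge1$, let
$$m_j(G)=\frac{\int b^{2j}dG}{vM^{2j-2}}\in[0,1].$$
Expand the cosine and use $e^{-t^2}t^{2j}\le j!$, $(j!)^2\le(2j)!$ and $v\le M^2\epsilon$. For $G,Q\in\mathcal G$ this gives
$$\rho(G,Q)\le\sum_{j\ge1}|m_j(G)-m_j(Q)|\,\frac{M^{2j}}{j!}.$$

To ensure $\rho\le S^{-100}$, it suffices to match the first $C\log S/\log\log S$ of these moments to within $cS^{-100}$. So there is a finite set $\mathcal G_0\subset\mathcal G$ that approximates every $G$ to this accuracy, with
$$\log|\mathcal G_0|\le C(\log S)^2/\log\log S .$$

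Let $\Pi$ be the uniform mixture of $Q^{\otimes P}$ over $Q\in\mathcal G_0$. Then $p_\Pi\ge p_Q/|\mathcal G_0|$ for each such $Q$. By Theorem 1(a), (S2) and $P\epsilon\le S$,
$$\mathrm{KL}(p_G\|p_\Pi)\le\log|\mathcal G_0|+C$$
for every $D$. Lemma S1 gives the upper bound.

**Lower bound.** Let $k=\lfloor c_1\log S/\log\log S\rfloor$ and $\eta=S^{-c_1}$, where $c_1>0$ is a small constant. Let $L_j$ be the Legendre polynomials on $[\frac14,1]$, normalized to have supremum norm one.

Consider the probability laws $\nu$ with density $1+\sum_{j=1}^ka_jL_j$ relative to the uniform law on $[\frac14,1]$, where each $a_j$ lies in $\eta\mathbb Z\cap[-1/k,1/k]$. Their number $\mathcal M$ satisfies
$$\log\mathcal M\asymp(\log S)^2/\log\log S .$$

Define $G_\nu\in\mathcal G$ by placing mass $v\,\nu(dx)/x$ equally on $\pm\sqrt x$ and the remaining mass at zero. Its Lévy exponent is
$$\psi_\nu(t)=\int\frac{1-\cos(t\sqrt x)}x\,\nu(dx).$$

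For $\nu\ne\nu'$, the integrals of some $L_j$ differ by at least $\eta/(2k+1)$. The absolute coefficients of $L_j$ sum to at most $C^k$, so some moment of order at most $k$ differs by at least $\eta C^{-k}$. The entire function $\psi_\nu-\psi_{\nu'}$ thus has a Taylor coefficient of modulus at least $\eta C^{-k}/(2k+2)!$.

This function is bounded by a constant on the complex disc $|t|\le4$. Cauchy's estimate on the unit circle, followed by the two-constants theorem on that disc slit along $[-1,1]$, gives
$$\frac{\eta C^{-k}}{(2k+2)!}\le C\Big(\sup_{t\in[-1,1]}|\psi_\nu(t)-\psi_{\nu'}(t)|\Big)^{c}$$
with absolute constants. For small $c_1$ and large $S$, the supremum is at least $S^{-1/4}$.

Take $D$ block diagonal, with $\lfloor P/w\rfloor\ge S/4$ blocks $J_w$, where $w=\lceil1/v\rceil$, and with any remaining SNPs isolated. The blocks yield i.i.d. observations with characteristic function $\hat G_\nu(t)^we^{-t^2/2}$. On $[-1,1]$ we have $\hat G_\nu\ge1-v/2$, so
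$$|\hat G_\nu^w-\hat G_{\nu'}^w|\ge wv(1-v/2)^{w-1}|\psi_\nu-\psi_{\nu'}|\ge\tfrac12|\psi_\nu-\psi_{\nu'}| .$$

By Hoeffding's inequality, an empirical cosine mean distinguishes any given pair with error probability at most $2e^{-c\sqrt S}$. A union bound over the $\mathcal M$ candidates shows that a uniformly chosen $\nu$ can be identified with probability tending to one. Fano's inequality then gives $I(\nu;Y_1)\ge\frac12\log\mathcal M$ for large $S$.

At each sample size, the error averaged over $\nu$ is minimized by the posterior mean under the uniform mixture of the $G_\nu^{\otimes P}$. By Lemma S1, the average loss of that method is $2I(\nu;Y_1)/N$. Every method therefore has loss at least $(\log\mathcal M)/N$ for some $G_\nu$. ∎
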